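\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\dd{{\mathrm d}}
\def\ee{{\mathrm e}}
\def\MM{{\mathcal M}}

\begin{document}
\title{Faster linear-space Approximate Near Neighbors\\
for every LSH family and every approximation factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avarikioti, Emiris, Psarros and Samaras showed that a Locality Sensitive
Hashing (LSH) family with collision probabilities $p_1>p_2$ yields a near
neighbor data structure with linear space and query time about $dn^{1-\delta}$,
where $\delta=\Theta((p_1-p_2)^2/(1-p_2))$. For the Euclidean and Manhattan
metrics, the best published exponents in near-linear space are McCauley's.

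We improve both results, for all $p_1>p_2$ and all approximation factors $c>1$,
in space $O(dn)$. For a general family we bound $\delta$ from below by a R\'enyi
divergence of order $3/2$. When $p_2=p_1^{1/\rho}$, with $1/3\le\rho<1$ fixed
and $p_1\to0$, this raises $\delta$ from $\Theta(p_1^2)$ to
$p_1^{3/2-1/(2\rho)+o(1)}$. For $\ell_2$ we come arbitrarily close to the query
exponent $2-\sqrt{1+3(1-1/c^2)^2}$, and for $\ell_1$ the same holds with $c$ in
place of $c^2$. For $c=1+\epsilon$ the Euclidean exponent is
$1-6\epsilon^2+O(\epsilon^3)$, against $1-5\epsilon^2+O(\epsilon^3)$ before.
Preprocessing for $\ell_2$ and $\ell_1$ takes time $O(dn\log n+n^{1.03})$.
\end{abstract}

\section{Introduction}

This paper concerns near neighbor search among $n$ points in dimension
$d\ge\log n$, when the memory may exceed the size of the input by a constant
factor only. We pay particular attention to the case where near and far points
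are hard to tell apart, because the approximation factor is close to $1$ or
because even near points rarely hash together.

\begin{dfn}[$(c,r)$-ANN problem]
Let $P$ be a set of $n$ points in a metric space $(\MM,\dd_\MM)$, and let $r>0$
and $c>1$. For a query $q\in\MM$, call $x\in P$ \emph{near} if
$\dd_\MM(x,q)\le r$, and \emph{far} if $\dd_\MM(x,q)>cr$. The task is to
preprocess $P$ so that a query which has a near point returns a point that is
not far. A query for which all points are far must report ``no''.
\end{dfn}

The standard tool for this problem is Locality Sensitive Hashing (LSH).

\begin{dfn}
A distribution $F$ over functions on $\MM$ is $(p_1,p_2,r,cr)$-sensitive, where
$0<p_2<p_1<1$, if $\Pr_{h\sim F}[h(x)=h(y)]$ is at least $p_1$ whenever
$\dd_\MM(x,y)\le r$, and at most $p_2$ whenever $\dd_\MM(x,y)\ge cr$.
We write $\rho=\ln p_1/\ln p_2$.
\end{dfn}

We first review what is known, writing query times as $dn^{1-\delta}$ up to
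lower-order factors. The construction of Indyk and Motwani~\cite{IM98} has
$\delta=1-\rho$ but stores $n^{1+\rho}$ pointers. Probing several buckets per
table reduces the space to near-linear~\cite{Pan06,Kap15}, with sublinear query
time for large enough $c$. Andoni, Laarhoven, Razenshteyn and
Waingarten~\cite{ALRW17} reached every $c>1$. Put $\alpha=1-1/c^2$ for $\ell_2$,
and $\alpha=1-1/c$ for $\ell_1$. They obtain space $n^{1+\rho_u+o(1)}$ and query
time $n^{\rho_q+o(1)}$ along the curve
\begin{equation}\label{eq:alrw}
\sqrt{\rho_q}+\alpha\sqrt{\rho_u}=\sqrt{1-\alpha^2}.
\end{equation}
In near-linear space this is $\delta=\alpha^2$, which they prove optimal in
their list-of-points model.

Avarikioti, Emiris, Psarros and Samaras~\cite{AEPS16} gave a much simpler
structure, which has space $O(dn)$ and applies to any LSH family. It maps the
points to $\{0,1\}^{\log n}$ and searches a Hamming ball. Their main lemma gives
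\[
\delta_0=\frac{(p_1-p_2)^2}{1-p_2}\cdot\frac{\log\ee}{4},
\]
and they deduce $\delta=\Theta(\epsilon^2)$ for $\ell_2$ and $\ell_1$ when
$c=1+\epsilon$.

A more recent line of work avoids storing the buckets by means of function
inversion~\cite{Hel80,FN99}. In the worst case, this saves a factor $t$ in space
and costs about $t^3$ hash evaluations per lookup. McCauley~\cite{McC24} brought
the idea to near neighbor search. In near-linear space he obtains
$\delta=1-4\rho$ for any LSH family with $\rho<1/4$, and
$\delta=5\alpha^2/(4+\alpha^2)$ for $\ell_2$ and $\ell_1$. To our knowledge these
are the best published exponents. Dinur, Golovnev, Yan and Zhu~\cite{DGYZ26}
have since sharpened his inversion step: a bucket of $k$ points can be listed
with about $t^3+kt^2$ evaluations.

In this paper the partitions are designed so that only the term $kt^2$ is paid.
We keep about $t$ independent partitions, and make each one coarse, with only
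$n/t$ buckets. The sizes of all buckets then fit in memory, and so does any
data-dependent information attached to them. The contents of the buckets are
recovered by inversion. In each partition, the query probes so few buckets that
it succeeds with probability only about $1/t$. We obtain the following, each up
to an arbitrarily small loss in $\delta$ and each in space $O(dn)$.

For an arbitrary LSH family, Theorem~\ref{thm:lsh} gives a value of $\delta$
that always exceeds both $\delta_0$ and $1-4\rho$. If $p_1\ge8p_2$, it gives
\begin{equation}\label{eq:small}
\delta\ \ge\ \frac{\ln\big(1+\frac16\sqrt{p_1^3/p_2}\big)}{\ln(2/p_2)} .
\end{equation}
Fix $\rho\in[1/3,1)$ and let $p_1\to0$, as happens for MinHash at low similarity
thresholds. Then the bound is $p_1^{3/2-1/(2\rho)+o(1)}$, which is polynomially
larger even than $p_1$. In this regime $1-4\rho$ is negative and
$\delta_0=\Theta(p_1^2)$. Embedding the family in Hamming space and applying
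\cite{ALRW17} or \cite{McC24} also gives only $\Theta(p_1^2)$.

For $\ell_2$ and $\ell_1$, Theorem~\ref{thm:l2} and Corollary~\ref{cor:l1} give
\[
\delta=\Phi(\alpha):=\sqrt{1+3\alpha^2}-1 .
\]
This exceeds McCauley's value for every $c>1$; see Table~\ref{tab}. It also
exceeds what a lossless combination of~\eqref{eq:alrw} with inversion at cost
$t^3$ would give. The gain for these two metrics is a constant factor in
$\delta$: the order $\epsilon^2$ is unchanged. As in~\cite{McC24}, and unlike
in~\cite{AEPS16}, the preprocessing time is superlinear.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
 & space & $c=1.1$ & $c=1.5$ & $c=2$ & $c=1+\epsilon$\\ \hline\hline
\cite{AEPS16} & $O(dn)$ & 0.9996 & 0.9925 & 0.9700 & $1-0.05\epsilon^2$\\
\cite{ALRW17} & $O(dn)+n^{1+o(1)}$ & 0.9699 & 0.6914 & 0.4375 & $1-4\epsilon^2$\\
\cite{McC24} & $O(dn)+n^{1+o(1)}$ & 0.9626 & 0.6418 & 0.3836 & $1-5\epsilon^2$\\
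Theorem~\ref{thm:l2} & $O(dn)$ & 0.9558 & 0.6122 & 0.3606 & $1-6\epsilon^2$\\ \hline
\end{tabular}
\caption{Query exponents for $\ell_2$. The last column omits terms
$O(\epsilon^3)$.\label{tab}}
\end{table}

Section~\ref{sec:ds} gives the general construction and then treats the two
metrics. Section~\ref{sec:end} lists open questions. The results are asymptotic,
and we report no implementation.

\section{Data structures}\label{sec:ds}

We work on a RAM that handles real coordinates and integer words of
$\Omega(\log n)$ bits. A point, a function of $F$ and a hash value each occupy
$O(d)$ words. Computing a distance, and sampling or evaluating a function of
$F$, each take time $O(d)$. The numbers $c,p_1,p_2$ are constants, and so is an
arbitrarily small $\gamma>0$; hidden constants may depend on them. We write
$\log$ for $\log_2$ and assume that $n$ is large. Preprocessing times are
expected times. Each data structure answers any fixed query correctly with
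probability at least $2/3$ over the preprocessing.

We begin with the storage of one partition. The tool is the rainbow table of
Oechslin~\cite{Oec03}, whose rigorous analysis with pairwise independent
functions is due to~\cite{DGYZ26} and to Naor and Sieradzki~\cite{NS26}. The next
lemma is a variant of the reporting theorem of~\cite{DGYZ26} in which the bucket
sizes are stored and the term $t^3$ disappears. We include a full proof.

\begin{lem}\label{lem:list}
Let $\phi:[n]\to[M]$ be computable in time $T\ge\log n$, and let
$1\le t\le n/6$. In time $O(M+nT\log n)$ one can build a structure of
$O(M+(n/t+t)\log n)$ words which, given $v$, lists all of $\phi^{-1}(v)$,
possibly with repetitions, in time $O(1+|\phi^{-1}(v)|\,t^2T\log n)$.
\end{lem}

\begin{proof}
Take a prime $p\in[n,2n]$, and extend $\phi$ to $\ZZ_p$ by placing the new
indices in one extra bucket. Store the sizes $n_v=|\phi^{-1}(v)|$ and the sums
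$N_v=\sum_{u<v}n_u$. The \emph{slots} of bucket $v$ are
$N_v,\dots,N_v+n_v-1$.

To build one table, draw independent uniformly random affine maps
$h,f_1,\dots,f_t$ of $\ZZ_p$. Each takes uniform, pairwise independent values.
Give index $i$ the slot
\[
\sigma(i)=N_{\phi(i)}+\big(h(i)\bmod n_{\phi(i)}\big).
\]
Two distinct indices of bucket $v$ share a slot with probability at most
$\lceil p/n_v\rceil/p\le2/n_v$. Hence
\begin{equation}\label{eq:load}
\EE_h\,|\sigma^{-1}(\sigma(i))|\le3\qquad\text{for every } i.
\end{equation}
Let $s=\lfloor p/(6t)\rfloor$, so that $u:=st/p\in[1/12,1/6]$. For each
$e\in\{0,\dots,s-1\}$, form the \emph{chain}
\[
y_0=e,\qquad i_l=f_l(y_{l-1}),\qquad y_l=\sigma(i_l)\qquad(l=1,\dots,t).
\]
Two chains \emph{meet} if they have the same $y_l$ for some $l$, or equivalently
the same $y_t$. Keep the chains that meet no other, and store their pairs
$(y_t,e)$ in sorted order. An index is \emph{covered} if it equals some $i_l$ of
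a kept chain. The table takes $O(n/t+t)$ words and time $O(nT)$.

To list bucket $v$, try every slot $y$ of $v$ and every $l\in[t]$. Suppose that
$y_l=y$, compute the resulting $y_t$, and look it up. If it is stored, regenerate
that chain and output those of its indices that lie in bucket $v$. This finds
every covered index of the bucket in time $O(n_vt^2T)$.

It remains to show that a fixed index $i$ is covered with constant probability.
Consider two chains. As long as they have not met, their next pair of indices is
uniform on $\ZZ_p^2$, given $h$ and all earlier maps. So, up to and including
the step at which they meet, their indices can be coupled with two sequences of
independent uniform indices, independent also of $h$. By~\eqref{eq:load} and a
union bound over the steps, the probability that the first chain has $i_l=i$ and
meets the second is at most $(1/p)(3t/p)$.

Let $G_{e,l}$ be the event that chain $e$ is kept and has $i_l=i$. Then
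$\Pr[G_{e,l}]\ge(1-3u)/p\ge1/(2p)$. Two distinct such events both occur with
probability at most $1/p^2$. Within one chain this holds because its indices are
independent. For two chains it follows from the coupling, since kept chains
never meet. By the Bonferroni inequality, $i$ is covered with probability at
least $(u-u^2)/2>1/27$.

Thus $O(\log n)$ independent tables cover all indices with probability at least
$1/2$. We check this while building them, and start again if it fails.
\end{proof}

The following definition collects what we need from a random partition.

\begin{dfn}\label{def:scheme}
An \emph{$(M,T,C,\pi)$-probing scheme} for $P$, where $T\ge d$ and $C\ge1$, is a
random partition of $P$ into at most $M$ buckets, together with a query
procedure. The partition is sampled in time $O(nT)$ and described by $O(dM)$
words, from which the bucket of any point of $P$ is computed in time $O(T)$. On a
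query $q$, the procedure either returns a point that is not far or selects some
buckets. For every $q$ we require:
\begin{itemize}
\item its expected time is $O(CT)$, and the expected number of selected buckets
and of far points in them is $O(C)$;
\item if $q$ has a near point, then with probability at least $\pi$ the procedure
returns a point or selects a bucket containing a near point.
\end{itemize}
\end{dfn}

\begin{lem}\label{lem:frame}
Suppose that $P$ has an $(M,T,C,\pi)$-probing scheme, and let
$L=\lceil3/\pi\rceil$. If $LM\le n$ and $(L\log n)^2\le n$, then the $(c,r)$-ANN
problem on $P$ can be solved with space $O(dn)$, preprocessing time
$O(LnT\log n)$ and query time $O(CTL^3\log^3n)$, with success probability at
least $0.9$.
\end{lem}

\begin{proof}
Sample $L$ independent partitions, and apply Lemma~\ref{lem:list} to each with
$t=\lceil L\log n\rceil$. For every nonempty bucket, also store the index of a
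uniformly random member. Apart from $P$, the space is
\[
L\cdot O\big(dM+(n/t+t)\log n\big)=O(dLM+n+L^2\log^2n)=O(dn).
\]

A query runs the procedure of each partition. For every selected nonempty
bucket it tests the stored member. Only if that member is far does it list the
bucket and test all its points. It stops at the first point that is not far, and
reports ``no'' if there is none.

A bucket with $k$ points, $k'$ of them far, has a far stored member with
probability $k'/k$. Its expected listing cost is therefore $O(k't^2T\log n)$, and
the expected query time is $O(LCt^2T\log n)$. If a near point exists, the query
fails with probability at most $(1-\pi)^L\le\ee^{-3}<0.05$. Aborting after $20$
times the bound on the expected time adds at most $0.05$.
\end{proof}

We now apply this to an arbitrary LSH family. The scheme generalizes the
hypercube of~\cite{AEPS16} in two ways. The alphabet has $Q$ letters, and the
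query may demand more agreement than a near point typically provides. Exponents
expressed through divergences also appear in the hashing-based set similarity
search of Ahle and Knudsen~\cite{AK20}. Write
$D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

\begin{thm}\label{thm:lsh}
Let $F$ be $(p_1,p_2,r,cr)$-sensitive for $\MM$. Fix a power of two $Q\ge2$, put
$a_i=p_i+(1-p_i)/Q$, and fix $\mu\in[a_1,1]$. The $(c,r)$-ANN problem in $\MM$
can be solved with space $O(dn)$, preprocessing time $O(dn^{1+\tau+\gamma})$ and
query time $O(dn^{1-\delta+\gamma})$, where
\[
\delta=\frac{D(\mu\|a_2)-3D(\mu\|a_1)}{\ln Q+D(\mu\|a_1)},
\qquad
\tau=\frac{D(\mu\|a_1)}{\ln Q+D(\mu\|a_1)} .
\]
For a suitable $\mu$,
\begin{equation}\label{eq:renyi}
\delta\ge\frac{\ln Z}{\ln Q},\qquad\text{where }
Z=\sqrt{\frac{a_1^3}{a_2}}+\sqrt{\frac{(1-a_1)^3}{1-a_2}} .
\end{equation}
\end{thm}

Here $2\ln Z$ is the R\'enyi divergence of order $3/2$ between the Bernoulli
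distributions with means $a_1$ and $a_2$.

\begin{proof}
Compose $h\sim F$ with a uniform, pairwise independent map from hash values to
$[Q]$. Under the composition, a near point collides with $q$ with probability at
least $a_1$, and a far point with probability at most $a_2$. For a small constant
$\xi>0$, let
\[
m=\left\lfloor\frac{(1-\xi)\ln n}{\ln Q+D(\mu\|a_1)}\right\rfloor .
\]
The bucket of a point is the string in $[Q]^m$ given by $m$ independent
compositions. The query selects all strings that agree with its own in at least
$\mu m$ positions, enumerating them in time $O(m)$ each. Thus $M=Q^m$ and $T=dm$.

By the Chernoff bound, a far point lies in a selected bucket with probability at
most $\ee^{-mD(\mu\|a_2)}$. Since $1/Q\le a_2$, the same bound holds for the
fraction of all strings that are selected. We may therefore take
$C=n\,\ee^{-mD(\mu\|a_2)}$. With $k=\lceil\mu m\rceil$, a near point lies in a
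selected bucket with probability at least
\[
\pi:=\binom mk a_1^k(1-a_1)^{m-k}\ \ge\ \frac{\ee^{-mD(k/m\|a_1)}}{m+1}
=\ee^{-mD(\mu\|a_1)}\,n^{-o(1)} .
\]
Hence $L\le n^{(1-\xi)\tau+o(1)}$ and $LM\le n^{1-\xi+o(1)}$. Moreover
$D(\mu\|a_1)\le\ln(1/a_1)\le\ln Q$, so $\tau\le1/2$. Both conditions of
Lemma~\ref{lem:frame} hold, and the query time is $dn^{1-(1-\xi)\delta+o(1)}$.
The first claim follows for small enough $\xi$.

For the second, take $\mu=\sqrt{a_1^3/a_2}\,/Z$. Then $\mu\ge a_1$, because
$\frac{\mu}{1-\mu}=\frac{a_1}{1-a_1}\sqrt{\frac{a_1(1-a_2)}{a_2(1-a_1)}}$. The
numerator of $\delta$ equals
\[
\mu\ln\frac{a_1^3}{a_2\mu^2}+(1-\mu)\ln\frac{(1-a_1)^3}{(1-a_2)(1-\mu)^2}=2\ln Z,
\]
which is nonnegative, being a divergence. The denominator is at most $2\ln Q$.
\end{proof}

\paragraph*{Discussion on parameters.}
Three choices justify the comparisons in the introduction.

First, $Q=2$ and $\mu=a_1$ give the Hamming ball of~\cite{AEPS16}, with $\tau=0$.
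Here $a_2>1/2$, so
\[
\delta=\frac1{\ln2}\int_{a_2}^{a_1}\frac{a_1-x}{x(1-x)}\,dx
\ge\frac{(a_1-a_2)^2\log\ee}{2a_2(1-a_2)}=\frac{2}{1+p_2}\,\delta_0>\delta_0 .
\]

Second, suppose that $p_1\ge8p_2$, and take $Q\in[1/p_2,2/p_2)$. Then
$a_1\ge p_1$ and $a_2\le2p_2$, so $\sqrt{a_1/a_2}\ge2$. Using
$(1-a_1)^{3/2}\ge1-\frac32a_1$, we get
\[
Z\ge1+a_1\Big(\sqrt{a_1/a_2}-\tfrac32\Big)
\ge1+\tfrac14\sqrt{a_1^3/a_2}\ge1+\tfrac16\sqrt{p_1^3/p_2}.
\]
With~\eqref{eq:renyi}, this proves~\eqref{eq:small}.

Third, replace $F$ by the concatenation of $k$ independent copies, and take
$Q\in[p_2^{-k},2p_2^{-k})$ and $\mu=1$. As the constant $k$ grows, $\delta$ tends
to $(1-3\rho)/(1+\rho)$. The query exponent thus tends to $4\rho/(1+\rho)$, which
is less than the $4\rho$ of~\cite{McC24}.

\subsection{The $\ell_2$ case}

For the Euclidean metric we use a data-dependent partition. Its description is
about as large as its number of buckets, which Definition~\ref{def:scheme}
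allows.

\begin{thm}\label{thm:l2}
Let $c>1$ and $\alpha=1-1/c^2$. The $(c,r)$-ANN problem in $(\RR^d,\ell_2)$ can
be solved with space $O(dn)$, preprocessing time $O(dn\log n+n^{1+\tau+\gamma})$
and query time $O(d\log n+n^{1-\delta+\gamma})$, where
\[
\delta=\Phi(\alpha)=\sqrt{1+3\alpha^2}-1,\qquad
\tau=\frac{\delta(1-\delta)}{6(1+\delta)}<0.029 .
\]
\end{thm}

We start with two standard reductions. A Johnson--Lindenstrauss map~\cite{DG02}
to dimension $k=\Theta(\log n)$ preserves the $n$ distances from $q$, up to a
constant factor arbitrarily close to $1$, with probability $0.99$. Since $\delta$
and $\tau$ are continuous in $c$, the loss in $c$ is absorbed by $\gamma$. Rescale
so that $r=1$, and impose a randomly shifted grid of side $100\sqrt k$. It
separates $q$ from a given near point with probability at most $0.01$. Each
nonempty cell gets its own structure, and the query searches only its own cell.
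Cells with at most $n^{\gamma/2}$ points are scanned. In any other cell, the
logarithm of the number of points is $\Theta(\log n)$.

It therefore suffices to achieve success probability $0.9$ when $r=1$,
$d=\Theta(\log n)$, and $P$ lies in a ball of radius $O(\log n)$.

\subsubsection{The partition tree}

The tree alternates between removing dense spherical caps and splitting what
remains at random. This design, and the use of data points as cap centers, come
from Andoni and Razenshteyn~\cite{AR15} and from~\cite{ALRW17}. We need a version
that puts each point in exactly one leaf and has a guarantee at polynomially
small success probability, so we give it in full.

Let $\beta=\sqrt{1-\alpha^2}$, and fix $z\ge0$ with $\alpha+\beta z<1$; note that
$z<1$. For a constant $\xi\in(0,1/4)$, put
\[
\alpha'=1-\frac1{(1-3\xi)c^2},\qquad
\eta=\alpha'+z\sqrt{1-\alpha'^2},\qquad \zeta=\xi^2/2 .
\]
Take $\xi$ small enough that $3\xi<\alpha'$, $\eta<1$, $z^2+\xi<1$ and
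$1+2\xi\le c$. Then take a large integer constant $B$, with $B^\xi\ge4$, and put
\[
\Lambda=\sqrt{2\ln B},\qquad \omega=B^{-z^2-\xi},\qquad
\nu=B^{-(\eta-3\xi)^2}\ge\frac1B,\qquad
K=\left\lfloor\frac{\log_Bn}{1+z^2+3\xi}\right\rfloor .
\]

A \emph{shell} $(S,o,R)$ is a set $S\subseteq P$ with $(1-\xi)R<\|x-o\|\le R$ for
all $x\in S$. Within a shell we write $\hat x=(x-o)/\|x-o\|$; if $q=o$, let
$\hat q$ be a fixed unit vector. To \emph{cut} a set lying in a ball of center
$o$ and radius $R$ is to divide it into shells with radii $R(1-\xi)^i>\xi$,
$i=0,1,\dots$, and a \emph{core} of the remaining points. The points of the core
are within distance $\xi$ of $o$.

Every shell in the tree has an integer \emph{budget}. The children of the root
are obtained by cutting $P$, and its shells have budget $K$. Empty nodes are
discarded. Cores and shells of budget $0$ are the leaves, and the leaves are the
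buckets. Each core stores one of its points. A shell $(S,o,R)$ of budget $j\ge1$
is processed in two phases, with fresh randomness.

\begin{enumerate}
\item \emph{Caps.} Start with $S'=S$. In each round, sample a sufficiently large
constant number of points $y\in S'$. If for one of them the cap
$\{x\in S':\langle\hat x,\hat y\rangle\ge\zeta\}$ has at least $\zeta|S|/(2B)$
points, remove this cap from $S'$ and begin a new round. Stop when no sample
qualifies or $S'$ is empty. With $o'=o+\frac12\zeta R\hat y$, every point of a
removed cap satisfies
\[
\|x-o'\|^2\le R^2\big(1-(1-\xi)\zeta^2+\zeta^2/4\big)\le R^2(1-\zeta^2/2).
\]
Cut the cap in this smaller ball. The pieces become children, and the shells
among them keep budget $j$.

\item \emph{Split.} If $|S'|\le2|S|/B$, make $(S',o,R)$ a single child of budget
$j-1$. Otherwise store a uniformly random point of $S'$, and draw independent
standard Gaussian vectors $g_1,\dots,g_B$. Send each $x\in S'$ to the child $i$
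that maximizes $\langle g_i,\hat x\rangle$. These children have center $o$, radius
$R$ and budget $j-1$.
\end{enumerate}

Edges leaving the root or created in the first phase are \emph{cap edges}. The
others are \emph{split edges}.

The query starts at the root. From a visited node it follows all cap edges, and
the single split edge if $|S'|\le2|S|/B$. At a Gaussian split it follows edge $i$
exactly when
\[
\langle g_i,\hat q\rangle\ge(\eta-\xi)\Lambda .
\]
It tests every point stored at a visited node, and selects every visited shell
of budget $0$. If a tested point is not far, it returns that point.

\subsubsection{Analysis}

Call $S'$ \emph{spread} if, for every unit vector $w$, at most $|S|/B$ points of
$S'$ have $\langle\hat x,w\rangle\ge\xi$.

\begin{lem}\label{lem:spread}
The first phase removes at most $2B/\zeta$ caps, and with probability at least
$1-1/B$ it ends with $S'$ spread.
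\end{lem}

\begin{proof}
The first claim follows from the size of the caps. Suppose that at the start of a
round the set $A=\{x\in S':\langle\hat x,w\rangle\ge\xi\}$ has more than $|S|/B$
points. For independent uniform $x,y\in A$,
\[
\EE\langle\hat x,\hat y\rangle=\|\EE\hat x\|^2\ge\xi^2=2\zeta,
\]
so $\Pr[\langle\hat x,\hat y\rangle\ge\zeta]\ge\zeta$. Hence at least a $\zeta/2$
fraction of the points $y\in A$ have at least a $\zeta/2$ fraction of $A$ in their
cap. Each sample therefore qualifies with probability at least $\zeta/(2B)$. A
constant number of samples makes the probability of stopping wrongly, in any of
the at most $2B/\zeta+1$ rounds, smaller than $1/B$.
\end{proof}

\begin{lem}\label{lem:gauss}
At a visited Gaussian split, let $x\in S'$ and $s=\langle\hat x,\hat q\rangle$. The
child containing $x$ is visited with probability at least $\omega$ if
$s\ge\alpha'$, and at most $2\nu$ if $s\le\xi$.
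\end{lem}

\begin{proof}
The choice of the child $i$ depends only on the components of the Gaussians along
$\hat x$. Hence $\langle g_i,\hat q\rangle$ is distributed as
$sX+\sqrt{1-s^2}\,Y$, where $X$ is the maximum of $B$ independent standard normals
and $Y$ is an independent standard normal.

The function $s\mapsto s+z\sqrt{1-s^2}$ is concave. It equals $\eta$ at $\alpha'$
and $1$ at $1$, so it is at least $\eta$ on $[\alpha',1]$. For $s\ge\alpha'$, the
child is therefore visited whenever $X\ge(1-\xi)\Lambda$ and $Y\ge z\Lambda$. As
$B\to\infty$, these events have probabilities $1-o(1)$ and $B^{-z^2-o(1)}$. This
gives the first bound for large $B$.

We have $0\le X\le2\Lambda$ except with probability at most $2^{-B}+B^{-3}\le\nu$.
If this holds and $s\le\xi$, a visit requires $Y\ge(\eta-3\xi)\Lambda$, which has
probability at most $\nu$.
\end{proof}

\begin{lem}\label{lem:tree}
The tree is a probing scheme with
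\[
M=n^{o(1)}B^K,\qquad T=O(\log^2n),\qquad C=n^{1+o(1)}(4\nu)^K,\qquad
\pi=n^{-o(1)}(\omega/2)^K .
\]
\end{lem}

\begin{proof}
\emph{Size.} Shell radii lie between $\xi$ and $O(\log n)$, and they shrink by a
constant factor along every cap edge below the first level. So a path from the
root has at most $J=O(\log\log n)$ cap edges, besides at most $K$ split edges.
The \emph{pattern} of a node is the sequence of edge types on its path. There are
at most $(K+J+1)^{J+1}=n^{o(1)}$ patterns. A node has at most $H=O(\log\log n)$
outgoing cap edges, so each pattern has at most $H^JB^K=n^{o(1)}B^K$ nodes.

A node stores $O(1)$ vectors and its edges, but not the set $S$. The leaf of a
data point is found by walking down the tree and testing caps in their order of
removal. Processing a shell takes time $O(d|S|)$, and the depth is $O(\log n)$.
This gives $M$ and $T$.

\emph{Cost.} Condition on a visited shell $(S,o,R)$ of positive budget. The
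expected number of split edges followed from it is at most $B\nu$: either there
is a single one, and $1\le B\nu$, or each of $B$ is followed with probability at
most $\nu$. For each pattern, the expected number of visited nodes is thus at
most $H^J(B\nu)^K\le n^{1+o(1)}\nu^K$.

Next we count points. The children reached by cap edges hold at most $|S|$ points
in total. Those reached by split edges hold at most $4\nu|S|$ points in
expectation. Indeed, the event that $S'$ is not spread contributes at most
$|S|/B$. When $S'$ is spread, a single child holds at most $2|S|/B$ points, and a
Gaussian split contributes at most $|S|/B+2\nu|S|$ by Lemma~\ref{lem:gauss}. A
selected bucket has exactly $K$ split edges on its path. For each pattern, the
selected buckets therefore hold at most $n(4\nu)^K$ points in expectation. Summing
over the patterns gives $C$.

\emph{Success.} Fix a near point $x^*$. Consider a visited shell of budget $j$
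containing $x^*$, below which every possible path has at most $l$ edges. We claim
that, with probability at least $2^{-l-1}\omega^j$, the query returns a point or
selects the bucket of $x^*$. For a visited core containing $x^*$ this is certain,
since its stored point is within $1+2\xi\le c$ of $q$. It is also certain when
$j=0$.

We proceed by induction on $l$, with $j,l\ge1$. The set $S'$ is spread with
probability at least $1/2$. Condition on any such outcome of the first phase. It
suffices to show success probability $2^{-l}\omega^j$. If $x^*$ lies in a removed
cap, or if $|S'|\le2|S|/B$, then its child is visited and the induction hypothesis
applies. Otherwise, put $R_q=\|q-o\|$ and distinguish two cases.

First, let $(1+\xi)(R^2+R_q^2)\le c^2$. As $S'$ is spread and $|S'|>2|S|/B$, more
than half of its points have $\langle\hat x,\hat q\rangle>-\xi$. These points
satisfy
\[
\|x-q\|^2\le R^2+R_q^2+2\xi RR_q\le c^2 .
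\]
So the stored point is not far with probability at least $1/2\ge2^{-l}$.

Second, let $(1+\xi)(R^2+R_q^2)>c^2$. With $R_*=\|x^*-o\|>(1-\xi)R$, we have
$R_*^2+R_q^2\ge(1-3\xi)c^2>1$. Since $\|x^*-q\|\le1$, this forces $q\ne o$, and
\[
\langle\hat x^*,\hat q\rangle\ge\frac{R_*^2+R_q^2-1}{2R_*R_q}
\ge1-\frac1{R_*^2+R_q^2}\ge\alpha' .
\]
By Lemma~\ref{lem:gauss}, the child of $x^*$ is visited with probability at least
$\omega$. From there the query succeeds with probability at least
$2^{-l}\omega^{j-1}$.

This proves the claim, and $l=K+J$ gives $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
By Lemma~\ref{lem:tree} and $B^\xi\ge4$, we have $L\le n^{o(1)}B^{K(z^2+2\xi)}$.
The choice of $K$ gives $LM\le n$, and together with $z^2+\xi<1$ it gives
$(L\log n)^2\le n$. Lemma~\ref{lem:frame} now yields linear space and the query
exponent
\[
1-\frac{(\eta-3\xi)^2-\xi-3(z^2+2\xi)}{1+z^2+3\xi}+o(1).
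\]
As $\xi\to0$, the query and preprocessing exponents tend to
\begin{equation}\label{eq:z}
1-\frac{(\alpha+\beta z)^2-3z^2}{1+z^2}
\qquad\text{and}\qquad 1+\frac{z^2}{1+z^2}.
\end{equation}
The first fraction is the Rayleigh quotient, at the vector $(1,z)$, of
\[
\begin{pmatrix}\alpha^2&\alpha\beta\\ \alpha\beta&\beta^2-3\end{pmatrix}.
\]
This matrix has characteristic polynomial $\chi(x)=x^2+2x-3\alpha^2$, whose
positive root is $\delta=\Phi(\alpha)$. Since $\chi(\alpha^2)<0<\chi(\alpha)$, we
have $\alpha^2<\delta<\alpha$. The corresponding eigenvector is $(1,z)$ with
$z=(\delta-\alpha^2)/(\alpha\beta)$. This $z$ is admissible, because $z>0$ and
$\alpha+\beta z=\delta/\alpha<1$. It gives the query exponent $1-\delta$.

Finally, substituting $\alpha^2=\delta(\delta+2)/3$ gives
$z^2=\frac{\delta(1-\delta)}{(\delta+2)(\delta+3)}$, and so $z^2/(1+z^2)=\tau$. The
maximum of $\tau$ over $\delta\in(0,1)$ is $(3-2\sqrt2)/6<0.029$.
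\end{proof}

To compare with earlier bounds, suppose that a factor $t$ of space could be
removed from the structures of~\cite{ALRW17} at a cost of $t^\lambda$ in time. By
Cauchy--Schwarz, the minimum of $\rho_q+\lambda\rho_u$ on~\eqref{eq:alrw} is
$1-\delta_\lambda$, where $\delta_\lambda=(\lambda+1)\alpha^2/(\lambda+\alpha^2)$.
McCauley's value is $\delta_4$. We have
\[
\chi(\delta_3)=-\frac{3\alpha^2(1-\alpha^2)^2}{(3+\alpha^2)^2}<0,
\]
so $\Phi(\alpha)>\delta_3>\delta_4$ for every $c>1$. We also note that $z=0$
in~\eqref{eq:z} gives the exponent $1-\alpha^2+\gamma$ of~\cite{ALRW17} in
strictly linear space, with preprocessing time $O(dn\log n+n^{1+\gamma})$.

\subsection{The $\ell_1$ case}

The map to the Hamming cube used in~\cite{Cha02,AEPS16} carries
Theorem~\ref{thm:l2} over to every LSH family. The resulting bound complements
Theorem~\ref{thm:lsh}, and is the one to use when the collision probabilities are
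close to $1$.

\begin{thm}\label{thm:embed}
Let $F$ be $(p_1,p_2,r,cr)$-sensitive for $\MM$. Then the bounds of
Theorem~\ref{thm:l2} hold for the $(c,r)$-ANN problem in $\MM$, with
$\alpha=(p_1-p_2)/(1-p_2)$.
\end{thm}

\begin{proof}
Map the points to $\{0,1\}^m$ as in the proof of Theorem~\ref{thm:lsh} with $Q=2$,
but let $m$ be a large constant times $\log n$. Fix a small $\xi>0$. By the
Chernoff bound, the following holds with probability $0.99$. Every near point is
mapped within Hamming distance $(1+\xi)(1-p_1)m/2$ of the image of $q$, and every
far point to a distance greater than $(1-\xi)(1-p_2)m/2$.

On the cube, Hamming distance is squared Euclidean distance. So we may apply
Theorem~\ref{thm:l2} to the images, with squared approximation factor
$\frac{(1-\xi)(1-p_2)}{(1+\xi)(1-p_1)}$. Its proof gives success probability at
least $0.88$, which leaves room for the additional $0.01$. As $\xi\to0$, the
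corresponding $\alpha$ tends to $1-\frac{1-p_1}{1-p_2}$. The space is
$O(dn+mn)=O(dn)$.
\end{proof}

Since $\delta_0=\frac{\log\ee}4(1-p_2)\alpha^2$ and $\Phi(\alpha)>\alpha^2$, this
value of $\delta$ is more than $2.77\,\delta_0$ for all $p_1>p_2$.

\begin{cor}\label{cor:l1}
For every $c>1$, the bounds of Theorem~\ref{thm:l2} hold in $(\RR^d,\ell_1)$ with
$\alpha=1-1/c$.
\end{cor}

\begin{proof}
Let $r=1$, and hash a point to its cell in a randomly shifted grid of side $w$, as
in~\cite{AI06}. Two points collide with probability
$\prod_i\max\{0,1-|x_i-y_i|/w\}$. For large constant $w$, this family is
$(1-1/w,\ee^{-c/w},1,c)$-sensitive. As $w\to\infty$, the ratio $(p_1-p_2)/(1-p_2)$
tends to $1-1/c$. Apply Theorem~\ref{thm:embed}.
\end{proof}

\section{Conclusion}\label{sec:end}

Many coarse partitions, stored through their bucket sizes and rainbow tables,
give faster linear-space near neighbor search for every LSH family, and for
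$\ell_2$ and $\ell_1$ at every $c>1$. When the collision probabilities are small,
the gain in $\delta$ is polynomial in $1/p_1$.

For $c=1+\epsilon$ we have improved only the constant in front of $\epsilon^2$. We
do not know whether linear space allows $\delta/\epsilon^2\to\infty$. A listing
cost polynomially below $t^2$ per point in Lemma~\ref{lem:list} would improve the
constant further. We also leave open whether the exponent $1-\alpha^2$ can be
beaten with near-linear preprocessing time.

\end{document}
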